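# Inferring Bounded Cascades: An Elementary Proof of Hardness and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong, Wu, Singh and Yan showed that finding the most likely bounded consistent tree for a partial observation $X$ is NP-complete, APX-hard, and approximable within $O(|X|\log f_{min}/\log f_{max})$. We prove their theorem from first principles. (a) The known routes to APX-hardness pass through the PCP theorem, whereas ours starts from the Cook–Levin theorem. A covering solution can cheat only by choosing several values for one position. Such positions are visible, so they can be treated as erasures and corrected by sums over subcubes. (b) The approximation ratio is attained by one breadth-first search that never reads the probabilities.

## I. Introduction

A message spreading through a social network traces out a tree, but an observer usually learns only that certain users had the message by certain times. Zong et al. [1] ask for the most likely tree that meets these deadlines. The difficulty is already visible at depth two.

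**Example 1.** A source informs each of three users $a,b,c$ with probability $1/2$. One reader is certain to hear from $a$ or $b$ if either is informed, and another from $b$ or $c$. Both readers are observed by step 2. The tree through $a$ and $c$ has likelihood $1/4$, and the tree through $b$ alone has likelihood $1/2$. Finding the best tree means finding a smallest set that meets both $\{a,b\}$ and $\{b,c\}$.

The inference problem thus contains the hitting set problem, just as it contains the directed Steiner tree problem. Quoting the APX-hardness of either special case gives a short argument, but leaves all of the difficulty in the quotation.

**Contributions.** We give a complete proof of the main theorem of [1].

(a) In Section III, one textbook reduction replaces the two reductions indicated in [1]. We also remove the weighted path selection from their algorithm, keeping its ratio and its linear running time.

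(b) In Section IV, we prove the required hardness of hitting set directly. The proof uses only the elementary first stage of the algebraic proof of the PCP theorem. The later stages, with their constant-query tests and proof composition, are replaced by one identity and a pigeonhole argument (Lemma 3).

A reader who takes the hardness of hitting set as given can stop after Section III, and for that reader the gain is modest. The main simplification is in the proof taken as a whole, including the results on which it depends.

**Related work.** Three lines of work are relevant.

*Cascades and shallow trees.* The problem is the unit-length case of the directed shallow-light Steiner tree problem, for which slower algorithms give better ratios [2], [3]. Reductions from set cover to such problems are standard [4], and were recently used for outbreak reconstruction [5]. Xiao et al. [6] use a pruned, delayed breadth-first search for an order-constrained cascade problem.

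*Hardness of covering.* The usual proof combines the PCP theorem [7], [8], [9] with the reductions and completeness results of [10], [11], [12]. Amireddy et al. [13] use constant-degree encodings to prove the PCP theorem with a single composition. Gaps obtained without that theorem are known for parameterized set cover [14], [15] and for list versions of constraint satisfaction [16], but these do not give APX-hardness.

*Borrowed tools.* Lemma 1 and its proof are the low-degree test of Rubinfeld and Sudan [17]. Lemma 2 is a version of the theorem of Babai, Fortnow, Levin and Szegedy [18], using the vanishing certificate of [19], [20] and two-point sampling [21]. The subcube sums are Reed's [22], re-encoding a verifier's view goes back to [7], and the threshold argument follows [11], [12]. We have not seen the use of erasure decoding in Lemma 3 elsewhere.

## II. Bounded Consistent Trees

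**Graphs and observations.** A *diffusion graph* is a directed graph $G=(V,E,f)$ with rational edge probabilities $f(e)\in[0,1]$, whose extremes are $f_{min}$ and $f_{max}$. A *partial observation* $X$ is a set of pairs $(v,t)$ of a node and a time step. It contains $(s,0)$, where $s$ is the source.

**The inference problem.** A *bounded consistent tree* is a directed subtree $T$ of $G$, rooted at $s$, that contains $v$ at depth at most $t$ for every $(v,t)\in X$. It has $|T|$ edges and weight
$$w(T)=-\sum_{e\in T}\log f(e),$$
with logarithms to base 2. The problem $\mathsf{BCT}_w$ asks for such a tree of minimum weight. Its decision version asks whether $w(T)\le B$ is attainable. As with the edge weights, $B$ is specified by the rational probability $2^{-B}$.

**APX-hardness.** The class APX consists of the NP optimization problems, with positive objective values, that have a polynomial-time constant-ratio algorithm. A problem is *APX-hard* if every $\Pi\in\mathrm{APX}$ has a PTAS reduction to it [12]. That is, for each fixed rational $\eta>0$ there are an $\eta'>0$ and polynomial-time maps, taking instances of $\Pi$ forward and solutions back, under which $(1+\eta')$-approximate solutions become $(1+\eta)$-approximate solutions.

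**Standard facts.** Besides Bertrand's postulate and Chebyshev's inequality, we use three facts.

- *Cook–Levin.* An instance of an NP problem can be turned in polynomial time into a 3-CNF formula that is satisfiable exactly when a witness exists. A satisfying assignment yields a witness in polynomial time.
- *Interpolation.* If $H$ is a finite subset of a field, every field-valued function on $H^m$ agrees there with a unique polynomial of degree less than $|H|$ in each variable.
- *Schwartz–Zippel.* A nonzero polynomial of total degree at most $d$ over $\mathbb F_q$ vanishes on at most a $d/q$ fraction of points.

## III. Cascades as Hitting Sets and Search Trees

**Theorem 1** (Zong et al. [1]). *The problem $\mathsf{BCT}_w$ is*

*(a) NP-complete and APX-hard; and*

*(b) approximable in linear time within $|X|\cdot\dfrac{\log f_{min}}{\log f_{max}}$.*

The ratio in (b) is read as infinite if $f_{min}=0$ or $f_{max}=1$.

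Given a family $\mathcal R$ of nonempty subsets of a finite set $U$, the *hitting set problem* asks for a smallest subset of $U$ that meets every member of $\mathcal R$. Section IV proves the following.

**Proposition 1.** *The hitting set problem is NP-hard and APX-hard.*

*Proof of Theorem 1(a).* The depths in a tree and the product of its probabilities can be checked in polynomial time, so the problem is in NP.

Given $(U,\mathcal R)$, take the nodes $\{s\}\cup U\cup\mathcal R$. Add an edge $(s,u)$ of probability $1/2$ for each $u\in U$, and an edge $(u,R)$ of probability 1 whenever $u\in R$. Let $X=\{(s,0)\}\cup\{(R,2):R\in\mathcal R\}$.

The nodes of $U$ in a consistent tree $T$ form a hitting set of size $w(T)$. Conversely, a hitting set $Y$ gives a consistent tree of weight $|Y|$: join $s$ to all of $Y$, and give each $R$ a parent in $Y\cap R$. Both conversions preserve the objective value, so Proposition 1 gives both hardness claims. ∎

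**Algorithm.** Write $\mathrm{dist}(s,v)$ for the least number of edges on a path from $s$ to $v$.

1. Compute a breadth-first search tree from $s$.
2. If $\mathrm{dist}(s,v)>t$ for some $(v,t)\in X$, report that no consistent tree exists.
3. Otherwise return the union $T$ of the tree paths from $s$ to the observed nodes.

*Correctness and complexity.* A report in step 2 is correct because no path meets that deadline. Otherwise $T$ is a subtree of the search tree and has each observed $v$ at depth $\mathrm{dist}(s,v)$, so it is consistent. In step 3, follow parent pointers from each observed node until reaching $s$ or a node already taken. The total time is linear.

*Proof of Theorem 1(b).* An optimal tree $T^*$ contains a path to each observed $v$, so $\mathrm{dist}(s,v)\le|T^*|$. Hence $|T|\le|X|\,|T^*|$. Since $w(T^*)\ge|T^*|\log(1/f_{max})$,
$$w(T)\le |X|\,|T^*|\log\frac1{f_{min}}\le |X|\,\frac{\log f_{min}}{\log f_{max}}\,w(T^*).\qquad∎$$

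## IV. Formulas as Hitting Sets

To prove Proposition 1, we turn a formula into constraints whose unknowns are grouped into small blocks, so that solving half of the blocks solves the formula. We then encode each block so that a nearly optimal hitting set determines half of the blocks.

### A. Line checks

Let $\mathbb F$ be a field of prime order $q>D\ge1$, and put $\alpha_i=(-1)^{i+1}\binom Di$. For a table $p:\mathbb F^k\to\mathbb F$, define
$$p_y(x)=\sum_{i=1}^D\alpha_i\,p(x+iy).$$
The *line check* at $(x,y)$ is the equation $p(x)=p_y(x)$. It says that the $D$-th finite difference of $p$ in direction $y$ vanishes at $x$. Polynomials of total degree less than $D$ therefore pass every check.

**Lemma 1.** *Suppose $p$ fails at most a fraction $\delta<1/(5D^2)$ of the line checks. Let $\hat p(x)$ be a most frequent value of $p_y(x)$ as $y$ varies. Then $\hat p$ is a polynomial of degree less than $D$ in each variable, and it differs from $p$ on at most a $3D\delta$ fraction of points.*

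*Proof.* Fix $x$ and choose $y,y'$ independently and uniformly. For $1\le i\le D$, each of the pairs $(x+iy,y')$ and $(x+iy',y)$ is uniform. With probability at least $1-2D\delta$ all these checks pass, and then
$$p_y(x)=\sum_{i,j=1}^D\alpha_i\alpha_j\,p(x+iy+jy')=p_{y'}(x).$$
The largest probability in a distribution is at least its collision probability. So for every $x$,
$$\Pr_y[\,p_y(x)\ne\hat p(x)\,]\le2D\delta.\tag{1}$$
In particular, $\Pr_x[p(x)\neq\hat p(x)]\le\delta+2D\delta\le3D\delta$.

Now fix $x,y$ and choose $u,v$ independently and uniformly. Consider the events

- $\hat p(x+iy)=p_{u+iv}(x+iy)$, for $0\le i\le D$;
- $p$ passes the check at $(x+ju,\,y+jv)$, for $1\le j\le D$.

By (1), the probability that one of them fails is at most $(D+1)2D\delta+D\delta\le5D^2\delta<1$. For a choice of $u,v$ at which all hold,
$$\sum_{i=1}^D\alpha_i\hat p(x+iy)=\sum_{i,j=1}^D\alpha_i\alpha_j\,p\big(x+ju+i(y+jv)\big)=\sum_{j=1}^D\alpha_j\,p(x+ju)=\hat p(x).$$
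Thus all $D$-th differences of $\hat p$ vanish. Write $\hat p$ as a polynomial of degree less than $q$ in each variable. As $q$ is prime, taking a difference along a coordinate lowers a positive degree in that variable by exactly one. Each degree is therefore less than $D$. ∎

### B. Constraints in blocks

A partial assignment *violates* a constraint if it assigns all of the constraint's unknowns and makes it false. Let $\varphi$ be a 3-CNF formula on $n$ variables, and put $h=\lceil\log n\rceil$. By adding unused variables, we may assume that $n$ exceeds any given constant.

**Lemma 2.** *In polynomial time one can construct a field $\mathbb F$ of size $O(h^4)$, a system of constraints on one to three $\mathbb F$-valued unknowns each, and a list of blocks, each a set of $O(h^7)$ unknowns, such that:*

*(a) if $\varphi$ is satisfiable, so is the system;*

*(b) a partial assignment that violates no constraint, and fully assigns at least half of the blocks, yields a satisfying assignment of $\varphi$ in polynomial time.*

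*Proof.* Let $m$ be least with $h^m\ge n$, so that $m\le h$ and $h^m\le hn$. Put $M=3m+3$ and $D=2hM$. Let $\mathbb F$ have prime order $q$ with $10D^2<q\le20D^2$. Then $D=O(h^2)$, $q=O(h^4)$, and $q^M=h^{O(m)}=n^{O(1)}$.

Let $H=\{0,\dots,h-1\}\subset\mathbb F$, and name the variables of $\varphi$ by distinct points of $H^m$. A clause says that some variable $x_i$ has value $a_i\in\{0,1\}$, where $i\in\{1,2,3\}$. Identify it with the point $z=(x_1,x_2,x_3,a_1,a_2,a_3)\in H^M$. Let $C$ interpolate the indicator function of the clauses on $H^M$, and let $Z(\lambda)=\prod_{a\in H}(\lambda-a)$.

*The system.* The main unknowns are the entries of tables $A:\mathbb F^m\to\mathbb F$ and $Q_1,\dots,Q_M:\mathbb F^M\to\mathbb F$. There is one *test* for each $(z,u)\in\mathbb F^{2M}$. It consists of the equation
$$C(z)\prod_{i=1}^3\big(A(x_i)-a_i\big)=\sum_{j=1}^M Z(z_j)\,Q_j(z),\tag{2}$$
the line check for each $Q_j$ at $(z,u)$, and the line check for $A$ at the first $m$ coordinates of $z$ and of $u$.

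With $C(z)$ and the $Z(z_j)$ computed in advance, a test takes $O(MD)$ field operations. Introduce a new unknown for the result of each operation. The test then becomes $O(MD)$ constraints on at most three unknowns each.

For each pair $\rho,\sigma\in\mathbb F^{2M}$, form a block from all unknowns of the $q$ tests $\rho+\lambda\sigma$, $\lambda\in\mathbb F$. There are $q^{4M}=n^{O(1)}$ blocks, each of size $O(qMD)=O(h^7)$.

*Part (a).* Let $A$ interpolate a satisfying assignment, extended by zero to $H^m$. The left side of (2) vanishes on $H^M$. It has degree less than $2h$ in each variable, and so total degree less than $D$.

Divide it successively by $Z(z_1),\dots,Z(z_M)$, and let the $Q_j$ be the quotients. The remainder has degree less than $h$ in each variable and vanishes on $H^M$, so it is zero. Hence (2) holds everywhere. All the tables have total degree less than $D$, so all line checks pass.

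*Part (b).* Set the unassigned table entries to zero, and let $\delta$ be the fraction of tests that the tables fail. All $q$ tests of a fully assigned block pass.

The tests of a random block are uniform and pairwise independent. The number that fail has mean $\delta q$ and variance at most $\delta q$. If $\delta>0$, Chebyshev's inequality shows that none fails with probability at most $1/(\delta q)$. Therefore $\delta\le2/q<1/(5D^2)$.

Replace the tables by the polynomials $\hat A,\hat Q_j$ of Lemma 1, whose values can be computed by enumeration. For random $z$, equation (2) reads $M+3\le D$ entries, each at a uniform position. After the replacement it thus fails with probability at most
$$\delta+3D^2\delta\le 8D^2/q<1-2D^2/q.$$
Both sides now have degree less than $2D$ in each variable, and so total degree at most $2D^2$. By Schwartz–Zippel they are the same polynomial.

The right side vanishes on $H^M$, so every clause has $\hat A(x_i)=a_i$ for some $i$. Making $x$ true exactly when $\hat A(x)=1$ satisfies $\varphi$. ∎

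### C. From blocks to a constant gap

**Lemma 3.** *From $\varphi$ one can construct in polynomial time a hitting set instance and an integer $N\ge1$ such that:*

*(a) there is a hitting set of size $2N$, and one of size $N$ if $\varphi$ is satisfiable;*

*(b) a hitting set of size at most $(1+2^{-9})N$ yields a satisfying assignment of $\varphi$ in polynomial time.*

*Proof.* Give each block of Lemma 2 its own copy of the cube $\{0,1\}^h$, whose $2^h\le2n$ points we call *cells*. Let $N$ be the total number of cells. Within each block, label the unknowns $\xi$ by distinct 8-element sets $S_\xi\subseteq\{1,\dots,h\}$. This is possible for large $n$, since a block has only $O(h^7)$ unknowns.

*Windows.* A *window* for $\xi$ in a block is a subcube obtained by fixing all coordinates outside $S_\xi$. These $2^{h-8}$ windows partition the block's cube. If the cells $y$ of a window $W$ hold values $P(y)\in\mathbb F$, its *reading* is
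$$\sum_{y\in W}(-1)^{\sum_{i\in S_\xi}y_i}\,P(y).$$
Given values $b_\xi$ for the unknowns of a block, we can fill its cube with
$$P(y)=\sum_\xi b_\xi\prod_{i\in S_\xi}y_i.\tag{3}$$
Every window for $\xi$ then reads $b_\xi$. Indeed, the term of $\xi$ contributes $(-1)^8b_\xi$. Any other term omits a coordinate of $S_\xi$, and cancels when that coordinate is flipped.

*Rules.* Impose the following on the cell values, with windows taken from all blocks.

1. Any two windows for the same unknown have the same reading.
2. For any constraint, and any choice of one window for each of its unknowns, the readings satisfy the constraint.

There are polynomially many rules, and each involves at most $3\cdot2^8$ cells.

*The instance.* The elements are the pairs $(c,b)$ of a cell and a value in $\mathbb F$. For each cell $c$, include the set $\{c\}\times\mathbb F$. For each rule, on distinct cells $c_1,\dots,c_k$, and each tuple of values $(b_1,\dots,b_k)$ that breaks it, include the set
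$$\{(c_i,b):1\le i\le k,\ b\ne b_i\}.\tag{4}$$
Since $k$ is bounded, the instance has polynomial size.

*Part (a).* Choosing two values for every cell hits every set. If $\varphi$ is satisfiable, fill the cubes by (3) from a solution of the system. This filling obeys every rule, so it differs somewhere from each tuple that breaks one. Its $N$ pairs therefore form a hitting set.

*Part (b).* A hitting set chooses at least one value for each cell. Call a cell *erased* if it receives more than one. At most $2^{-9}N$ cells are erased, so at least half of the blocks have fewer than $2^{h-8}$ erased cells. In such a block, every unknown has a window with no erased cell, because its $2^{h-8}$ windows are disjoint.

A rule with no erased cell is obeyed by the chosen values, since otherwise the set (4) for those values would be missed. Now give each unknown the reading of a window with no erased cell, if it has one. By rule 1 this value does not depend on the window. By rule 2 no constraint is violated. At least half of the blocks are fully assigned, so Lemma 2(b) applies. ∎

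We never test whether a cube has the form (3), and we never need a constant fraction of the rules to fail. This is why no inner verifier is required.

### D. From the gap to APX-hardness

*Proof of Proposition 1.* By Lemma 3, $\varphi$ is satisfiable exactly when there is a hitting set of size at most $N$. This proves NP-hardness.

Let $\Pi\in\mathrm{APX}$ have an $r$-approximation algorithm, with $r$ an integer, and fix $\eta>0$. If that algorithm returns value $a$ on an instance, the optimum lies in $[a/r,\,ra]$. Choose a constant $K$ with $(1+\eta)^{K-1}\ge r^2$.

For $0\le j<K$, let $\varphi_j$ be the Cook–Levin formula asserting that some solution has value at least as good as $(a/r)(1+\eta)^j$. One of these thresholds is attainable and within a factor $1+\eta$ of the optimum. It therefore suffices to find a satisfying assignment for every satisfiable $\varphi_j$, and to return the best solution recovered.

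Apply Lemma 3 to each $\varphi_j$, obtaining an instance with parameter $N_j$. Put $L=\prod_jN_j$, which is polynomially bounded because $K$ is constant. Form the disjoint union of $L/N_j$ copies of the $j$-th instance, over all $j$.

The optimum of this union is the sum of the optima of its parts, and is at most $2KL$. With $\eta'=2^{-10}/K$, a $(1+\eta')$-approximate hitting set exceeds the optimum by at most $2^{-9}L$. The excess on each part is nonnegative, so for each $j$ some copy has excess at most $2^{-9}N_j$.

If $\varphi_j$ is satisfiable, the hitting set has at most $(1+2^{-9})N_j$ elements in that copy. Lemma 3(b) then gives the required assignment. ∎

## V. Conclusion

Table I compares the ingredients of the two proofs of Theorem 1.

**Table I: Ingredients of the proofs**

| Claim | Route of [1], with its dependencies | This paper |
|---|---|---|
| NP-hardness | separate reduction from exact 3-cover | same reduction as for APX-hardness |
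| APX-hardness | hardness of Steiner trees, resting on the PCP theorem | line checks and subcube sums |
| Approximation | minimum-weight paths in a breadth-first DAG | one breadth-first tree |

Our argument proves Theorem 1 in full, but it does not prove the PCP theorem, and its gap of $1+2^{-9}$ is small. PCP methods give logarithmic hardness for hitting set [23], which the reduction of Section III transfers to $\mathsf{BCT}_w$. We do not know whether the erasure argument can reach that bound.
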